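# Per-Label Classification Error Bounds with Alignments: The Exact Slope between CTC Loss and Word Error Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classification error bounds relate the training criterion of a model to the errors of its decisions. For sequences, Yang, Eminyan, Schlüter and Ney bound the Hamming error mismatch by the Kullback–Leibler (KL) divergence of the whole utterance, leaving the alignment problem aside. We determine how far this can be improved for connectionist temporal classification (CTC), where both the loss and the Levenshtein error involve alignments. If no trigram of the reference repeats a label, each error of best path decoding costs at least ½ log(4/3) of CTC loss. This constant is optimal, and each repetitive trigram weakens the inequality by at most log 2. For minimum Bayes risk decoding with Bayes error at most $t$, an error mismatch $\Delta$ requires a KL divergence *per label* of order $\Delta^2/(\Delta+t+\rho)$, where $\rho$ is the rate of repetitive trigrams. This order is optimal in all three parameters. Both bounds gain a factor of the sequence length, and one label of context in the model removes the gain.

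## I. Introduction

Automatic speech recognition systems are trained with a cross-entropy (CE) loss and evaluated by the word error rate (WER). Classification error bounds say what the first quantity guarantees about the second. They are usually stated for the error mismatch, the excess of the model's error over the Bayes error.

Ney [1] bounded the mismatch by the KL divergence, and the tight unconstrained bound was obtained in [2], [3]. Yang et al. refined it for low Bayes error [4]. In [5] they extended the refinement to sequences and deduced that the error rate is linearly bounded by the CE loss. That extension has two restrictions. It replaces the Levenshtein distance by the Hamming distance, as does the later work [6]. It also compares an error rate per label with a loss per utterance, so it says nothing about long utterances at a fixed divergence per label.

Calibration results in structured prediction [7], [8] cover the Hamming loss, but concern convex surrogates without latent alignments. For CTC, the best path need not give the most probable label sequence [9], and training can converge to a model with 100% error [10]. In [11], the Levenshtein transport distance between a CTC model and its frame-pruned version is computed. We are not aware of an earlier linear bound on the Levenshtein error by the CTC loss that is uniform in the length.

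This work makes three contributions:

- It finds the exact slope between the CTC loss and the Levenshtein error of best path decoding.
- It proves a per-label version of the low Bayes error bound of [4], [5] for CTC and the Levenshtein distance.
- It shows by examples that the dependence on length, Bayes error and label repetitions has the right order, and that the bounds fail for models with label context.

## II. Statistical Measures

Let $pr(c,X)$ be a finitely supported true distribution of label sequences $c=c_1^N$ and observations $X$. The length $N$ may vary and has mean $\bar N>0$. Logarithms are natural, and $d$ is the Levenshtein distance. The error rate of a decision rule $\hat c$ is

$$\frac1{\bar N}\sum_{c,X}pr(c,X)\,d(c,\hat c(X)),$$

which is the WER when the labels are words.

The Bayes decision $c_*(X)$ minimizes $\sum_c pr(c|X)d(c,\cdot)$. The model-based decision $c_q(X)$ minimizes $\sum_c q(c|X)d(c,\cdot)$. Their error rates are $E_*$ and $E_q$, and the mismatch is $\Delta_q=E_q-E_*$. We also write

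$$H(pr,q)=-\sum_{c,X}pr(c,X)\log q(c|X),\qquad D_{\rm KL}(pr\|q)=\sum_{c,X}pr(c,X)\log\frac{pr(c|X)}{q(c|X)}.$$

Given $X$, a CTC model has $T$ frames with arbitrary distributions $q_1,\dots,q_T$ over a finite label set and the blank $\varepsilon$. The frames of an alignment $z=z_1^T$ are independent. Its *output* $B(z)$ is obtained by merging adjacent equal symbols and then deleting blanks. Suppressing $X$,

$$q(c)=\sum_{z:B(z)=c}\ \prod_\tau q_\tau(z_\tau).$$

A *best path* $\hat z$ takes a most probable symbol in each frame, with ties broken arbitrarily. The error rate of $B(\hat z)$ is denoted by $E_{\rm bp}$.

Let $c_0$ and $c_{N+1}$ be two distinct boundary symbols, and define

$$r(c)=\#\{1\le n\le N:\ c_{n-1},c_n,c_{n+1}\text{ are not pairwise distinct}\},\qquad \rho=\mathbb E_{pr}[r(c)]/\bar N .$$

One expects $\rho$ to be small for word labels and larger for characters.

A *box* is a set of alignments of the form $S_1\times\dots\times S_T$. Sort the probabilities of frame $\tau$ as $p_1\ge p_2\ge\cdots$, with $\hat z_\tau$ first. Then $q_\tau$ is the mixture, with weights $k(p_k-p_{k+1})$, of the uniform distributions on the first $k$ symbols. Hence **every CTC model is a mixture of uniform distributions on boxes that contain $\hat z$.**

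**Lemma 1.** *Changing one frame changes the output by at most two edits. Whether the output changes depends only on the old symbol, the new symbol and the two neighbors, and so does the change in the count of each label. If the output changes, some label count changes.*

*Proof.* Treat a missing neighbor as blank. As a function of the symbol $v$ in the frame, the output is $\alpha\,\pi(v)\,\beta$ with fixed $\alpha,\beta$. If both neighbors are the same label $u$, then $\pi(u)$ is empty, $\pi(\varepsilon)=u$, and $\pi(v)=vu$ for other $v$. In all other cases, $\pi(v)$ is empty if $v$ is blank or equals a neighbor, and $\pi(v)=v$ otherwise. The claims follow from these lists. ∎

## III. Error Bound for the CTC Training Loss

### A. Existing Error Bounds

Let $g(u)=\frac12[(1+u)\log(1+u)+(1-u)\log(1-u)]$, so that $u^2/2\le g(u)\le u^2$ on $[0,1]$. For $t<1/2$, put

$$h_t(\Delta)=(\Delta+2t)\,g\Big(\frac{\Delta}{\Delta+2t}\Big)\quad\text{for }\Delta\le1-2t,$$

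and $h_t(\Delta)=g(\Delta)$ for larger $\Delta$. For the Hamming error and $E_*\le t$, the sequence bound of [5] is

$$D_{\rm KL}(pr\|q)\ge h_t(\Delta_q).\tag{1}$$

Its linear approximation has slope $\log(2-2t)$. Since $h_t\le\log2$, the bound is void once the divergence per utterance exceeds $\log 2$.

Two standard arguments give more for CTC, but not a linear bound in the CTC loss. First, each frame in which an alignment differs from $\hat z$ costs at least $\log2$. With Lemma 1, this bounds the errors by the loss of the best *single* alignment of the reference. That loss can be of order $N$ when the CTC loss is zero.

Second, for fixed $N$ and $T$, Marton's transport inequality [12] applied to alignments gives $D_{\rm KL}/N\ge\Delta_q^2N/(8T)$. This is quadratic, deteriorates with the frame rate, and does not benefit from a low Bayes error.

### B. Error Bound for Best Path Decoding

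**Theorem 1.** *For every CTC model, every best path $\hat z$ and every reference $c$,*

$$-\log q(c)\ \ge\ \tfrac12\log\tfrac43\cdot d\big(c,B(\hat z)\big)-r(c)\log2.\tag{2}$$

*For every $c_1^N$ with $r(c)=0$ and every $0\le k<N$, some model attains equality with $2k$ errors.*

Averaging (2) under any distribution, including the empirical distribution of a corpus, gives

$$E_{\rm bp}\ \le\ 6.96\,\frac{H(pr,q)}{\bar N}+4.82\,\rho .$$

To obtain equality, give each reference label one frame in which it has probability one. At $k$ of the boundaries, between labels $a$ and $b$ say, insert two frames that are uniform on $\{a,b\}$. The fillings $aa$, $ab$ and $bb$ leave the output unchanged, while $ba$ inserts two labels. Thus $q(c)=(3/4)^k$, and the best path that chooses $ba$ everywhere makes $2k$ errors. An arbitrarily small perturbation makes this best path unique.

### C. Proof of the Bound

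Put $\sigma=2/\sqrt3<1.155$, so that $\sigma^2=4/3$. By the mixture property, it suffices to prove

$$q(c)\le2^{r(c)}\sigma^{-d(c,B(\hat z))}$$

when $q$ is uniform on a box containing $\hat z$. We use induction along the CTC backward recursion, bounding sums over small groups of states.

**Levels and states.** Prepend a frame that surely emits a new label $c_0$, and prepend $c_0$ to the reference. This changes neither the probability nor the distance. Let $c_{N+1},c_{N+2},\dots$ be further distinct new labels, not part of the reference.

Call level $n\ge0$ *regular* if $c_n,c_{n+1},c_{n+2}$ are pairwise distinct, and *repetitive* otherwise. Let $R_n$ be $2$ to the power of the number of repetitive levels $\ge n$. Then $R_0=2^{r(c)}$.

The *state* of an alignment prefix is its output, followed by the mark $\varepsilon$ if its last symbol is blank. The state reached from $s$ by the symbol $v$ is written $s\cdot v$. At level $n$, put $(x,a,b)=(c_n,c_{n+1},c_{n+2})$. Omitting the common prefix $c_0^{n-1}$, define

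$$s_0=x,\quad s_1=x\varepsilon,\quad s_2=xa,\quad s_3=xa\varepsilon,\quad s_4=xab.$$

A step from $s_0,\dots,s_3$ either stays in this list or leads to a *dead* state, from which the reference cannot be completed. The dead states are $\xi_u=xu$ for labels $u\ne a$ and $\zeta_u=xau$ for labels $u\neq b$.

**Distances between states.** Two states are *within $e$* if their outputs are at distance at most $e$ after every common continuation $y$. For any label sequence $w$, the states $w\varepsilon$, $wu$ and $wu\varepsilon$, with $u$ ranging over all labels, are pairwise within 1. Indeed, each continues to $w\,\pi\,B(y)$ with $|\pi|\le1$. The triangle inequality now gives Table I.

*Table I. Upper bounds on distances between states.*

| | $s_0$ | $s_1$ | $s_2$ | $s_3$ | $s_4$ |
|---|---|---|---|---|---|
| $s_0$ | 0 | 1 | 2 | 2 | 3 |
| $s_1$ | 1 | 0 | 1 | 1 | 2 |
| $s_2$ | 2 | 1 | 0 | 1 | 2 |
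| $s_3$ | 2 | 1 | 1 | 0 | 1 |
| $s_4$ | 3 | 2 | 2 | 1 | 0 |
| $\xi_u$ | 2 | 1 | 1 | 1 | 2 |
| $\zeta_u$ | 3 | 2 | 2 | 1 | 1 |

Two states with the same last symbol are within the distance of their outputs. Therefore

$$(\xi_x,s_0),\ (\xi_b,s_4),\ (\zeta_a,s_2)\text{ are within }1,\qquad(\zeta_x,s_0)\text{ is within }2.\tag{3}$$

For the same reason, $s_0$ and $s_2$ are within 1 if $a=x$.

**The induction claim.** Fix a suffix of the frames. Let $V(i)$ be the probability that $s_i$, continued by these frames, outputs the reference. Put $V(G)=\sum_{i\in G}V(i)$. Let $\delta(i)$ be the distance from the reference to the output of $s_i$ continued by the same suffix of $\hat z$.

The *admissible groups* are the nonempty sets $G\subseteq\{0,1,2\}$, with weight $\omega(G)=|G|$. At regular levels, $G=\{1,3\}$ is also admissible, with weight $11/8$. We claim that at every level

$$V(G)\le\omega(G)\,R_n\,\sigma^{-\delta(j)}\qquad\text{for all admissible }G\text{ and all }j\in G.\tag{4}$$

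The theorem is the case $n=0$, $G=\{0\}$, with all $T$ original frames.

For the empty suffix, suppose $V(G)>0$. Then either $\delta(j)=0$ and $V(G)\le\omega(G)$, or $\delta(j)=1$ and $V(G)\le|G|-1\le\omega(G)/\sigma$. So (4) holds.

**The induction step.** Add a frame in front, uniform on a set $S$ containing the best path symbol $\hat v$. Fix $n$, $G$ and $j\in G$. Let $V,\delta$ refer to the longer suffix and $V',\delta'$ to the shorter one.

Let $e_i$ be the bound obtained above for the distance between $s_j\cdot\hat v$ and $s_i$. Then $\delta'(i)\ge\delta(j)-e_i$. Put $U=V'/(R_n\sigma^{-\delta(j)})$. The induction hypothesis gives

$$U(G')\le\omega(G')\,\sigma^{\min_{i\in G'}e_i}\ \text{ for admissible }G',\qquad U(4)\le\sigma^{e_4}.\tag{5}$$

The second inequality holds because $s_4$ is the state $s_0$ of level $n+2$. Likewise, $U(2)\le\sigma^{e_2}/2$ at a repetitive level.

Define the *$v$-term* as the sum of $U$ over the states $s_i\cdot v$, $i\in G$, with dead states counting zero. Then (4) says that the $v$-terms have average at most $\omega(G)$ over $v\in S$.

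*Case 1: $G\subseteq\{0,1\}$, at any level.* Here $e_0,e_1,e_2\le2$. Let $H_i\subseteq\{0,1,2\}$ index the non-dead successors of $s_i$ under the symbols of $S$. The terms sum to $\sum_{i\in G}U(H_i)$.

If $s_i\cdot\hat v$ is dead, then $U(H_i)\le\frac43|H_i|\le|H_i|+1\le|S|$. If it is not dead and equals $s_j\cdot\hat v$, then $U(H_i)\le|H_i|\le|S|$. This settles everything except two situations, both with $G=\{0,1\}$ and $\hat v=x$.

- Suppose $a\ne x$ and $j=1$. Then $s_j\cdot\hat v=\xi_x$, so $e_0,e_1,e_2\le1$. Since $0\in H_0$ and $H_1=H_0\setminus\{0\}$, the sum is at most $\sigma(2|H_0|-1)\le2|H_0|\le2|S|$. Here we used $|H_0|\le3$.
- Suppose $a=x$. The level is repetitive, $e_0,e_1,e_2\le1$, and one of $e_0,e_2$ is zero. The $x$-term is $U(0)+U(2)\le\sigma+\frac12<2$. The $\varepsilon$-term is $2U(1)\le2\sigma$, and all other terms vanish. Since $x\in S$ and $3\sigma+\frac12<4$, the average is at most 2.

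Case 1 at level $n+1$ also proves (4) for $G=\{2\}$.

*Case 2: $2\in G$ and $|G|\ge2$, at a repetitive level.* Case 1 gives $V(2)\le\frac12R_n\sigma^{-\delta(2)}$, and it gives (4) for $G\setminus\{2\}$. By Table I, the ratio $V(G)/(R_n\sigma^{-\delta(j)})$ is at most

- $|G|-1+\sigma^2/2$, if $j\ne2$;
- $\sigma^2+\frac12$, if $j=2$ and $|G|=2$;
- $2\sigma+\frac12$, if $j=2$ and $|G|=3$.

Each of these is less than $|G|$.

The remaining groups are at regular levels. Table II lists their nonzero terms.

*Table II. Terms at a regular level.*

| $G$ | $x$-term | $\varepsilon$-term | $a$-term | $b$-term |
|---|---|---|---|---|
| $\{0,2\}$ | $U(0)$ | $U(\{1,3\})$ | $2U(2)$ | $U(4)$ |
| $\{1,2\}$ | 0 | $U(\{1,3\})$ | $2U(2)$ | $U(4)$ |
| $\{0,1,2\}$ | $U(0)$ | $U(\{1,3\})+U(1)$ | $3U(2)$ | $U(4)$ |
| $\{1,3\}$ | 0 | $U(\{1,3\})$ | $U(2)$ | $U(4)$ |

For every row of Table I, (5) gives

$$U(0),\,U(4)\le\sigma^3<2,\qquad U(1),\,U(2)\le\tfrac43,\qquad U(\{1,3\})\le\tfrac{11}8\sigma<\tfrac53.\tag{6}$$

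*Case 3: $G$ is one of the first three groups of Table II.* By (6), only the $a$-term can exceed $|G|$. If $\hat v=a$, then $e_2=0$ and it does not. Otherwise, since $\hat v\in S$, it suffices that the $\hat v$-term and the $a$-term sum to at most $2|G|$.

- If $\hat v$ is a label other than $a$, its term is at most $4/3$ by (3). The sum is at most $\frac43(1+|G|)\le2|G|$.
- If $\hat v=\varepsilon$, then $s_j\cdot\hat v$ is $s_1$ or $s_3$. Hence $U(\{1,3\})\le\frac{11}8$ and $U(1),U(2)\le\sigma$. The sum is at most $\frac{11}8+2\sigma<4$ for $|G|=2$, and at most $\frac{11}8+4\sigma<6$ for $|G|=3$.

*Case 4: $G=\{1,3\}$.* Now $s_j\cdot\hat v\ne s_0$, so $e_2,e_4\le2$. The $a$-term and the $b$-term are therefore at most $\frac43<\frac{11}8$, and only the $\varepsilon$-term can exceed $\frac{11}8$. If $\hat v=\varepsilon$, then $e_j=0$ and it does not. Otherwise the $\hat v$-term is at most $\sigma$ by (3). It and the $\varepsilon$-term then sum to at most $\sigma+\frac{11}8\sigma<\frac{11}4$.

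This proves (4) and Theorem 1. ∎

## IV. Error Bound with Constraints on $E_*$

The CE loss includes the entropy of the true distribution. We now remove this part and bound the mismatch by the KL divergence, as in (1).

**Theorem 2.** *There is an absolute constant $K$ such that, for every true distribution with $E_*\le t$ and every CTC model with $\Delta_q>0$,*

$$\frac{D_{\rm KL}(pr\|q)}{\bar N}\ \ge\ \frac1K\cdot\frac{\Delta_q^2}{\Delta_q+t+\rho}.\tag{7}$$

No independence is assumed of $pr$, and $K$ depends neither on the number of frames nor on the vocabulary. For $\rho\le t$ and $\Delta_q\le1-2t$, the theorem gives

$$D_{\rm KL}(pr\|q)\ge\bar N\,h_t(\Delta_q)/K.$$

The constant from our proof is large, so Theorem 2 determines only the order.

### A. Frames that Affect the Output

A frame of a box is *pivotal* if two alignments in the box differ only in that frame and have different outputs. The distinction between frame changes that do and do not alter the output was used for uncertainty estimation in [13].

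**Lemma 2.** *There is an absolute constant $K_0\ge1$ with the following property. If $z$ is uniform on a box with $m$ pivotal frames and $r(c)=0$, then $m\le K_0\,\mathbb E\,d(c,B(z))$.*

*Proof. Step 1: two outputs of the box are at distance at least $m/6$.* Select at least $m/3$ pivotal frames in one residue class modulo 3. For each, choose neighbors and two symbols that witness pivotality. By Lemma 1 these choices do not interfere. Fix the other frames arbitrarily.

For a set $A$ of labels, the number of output labels in $A$ is 1-Lipschitz for $d$. If $A$ is uniformly random, each selected frame affects this number with probability at least $1/2$, by Lemma 1. So for some $A$, at least $m/6$ selected frames affect it. Setting them all to their lower values, and then all to their higher values, gives the two outputs.

*Step 2: one block.* Put $M=1100$, and suppose $m\ge M$. Partition the frames into $k=\lfloor m/M\rfloor$ intervals, each with at least $M$ pivotal frames. Let $w_i$ be the labels newly output in block $i$, so that $B(z)=w_1\cdots w_k$.

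Condition on the earlier blocks, and let $u$ be their last symbol, with $u=\varepsilon$ for $i=1$. The box formed by $\{u\}$ and block $i$ has output $B(u)w_i$ and at least $M-2$ pivotal frames. Every alignment in it is a best path. Let $\ell$ be one possible length of $w_i$.

For a contiguous substring $v$ of $c$, we have $r(B(u)v)\le2$. By Step 1, some output of this box is at distance at least $(M-2)/12$ from $B(u)v$. Some output is also at distance at least $||v|-\ell|$. Apply Theorem 1 to both and take the geometric mean:

$$\Pr(w_i=v)\le4\,\sigma^{-(M-2)/24-||v|-\ell|/2}.$$

Summed over the substrings $v$ that start at a given position, this is at most $112\,\sigma^{-(M-2)/24}<\frac14$. If $v\ne w_i$, then $d(v,w_i)\ge\max(1,||v|-|w_i||)$. With $\eta=1/13$, we obtain

$$\sum_v\mathbb E\,\eta^{d(v,w_i)}\le\frac14+\eta+\frac{2\eta}{1-\eta}<\frac12\tag{8}$$

for every starting position and every value of the earlier blocks.

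*Step 3: all blocks.* We use a first-moment bound, as is customary for common subsequences [14]. The distance $d(c,B(z))$ is the minimum of $\sum_id(v_i,w_i)$ over factorizations $c=v_1\cdots v_k$. Bound $\eta^{d(c,B(z))}$ by the sum over all factorizations, and apply (8) from the last block to the first. This gives $\mathbb E\,\eta^{d(c,B(z))}\le2^{-k}$. By Jensen's inequality,

$$\mathbb E\,d(c,B(z))\ge k\,\frac{\log2}{\log13}\ge\frac m{8M}.$$

If instead $1\le m<M$, some output of the box differs from $c$. Theorem 1 then gives $\Pr(B(z)\ne c)\ge1-1/\sigma>1/8$. Thus $K_0=8M$ works in all cases. ∎

### B. A Transport Inequality

Fix $X$ and a best path $\hat z$. Let $z^{(\tau)}$ be $z$ with frame $\tau$ replaced by $\hat z_\tau$, and define

$$I=\sum_\tau{\Pr}_q\big(B(z)\ne B(z^{(\tau)})\big).$$

In the mixture of boxes, $z$ and $z^{(\tau)}$ lie in the same box. Hence $I$ is at most the mean number of pivotal frames, and Lemma 2 gives

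$$I\le K_0\,\mathbb E_q\,d(c^\circ,\cdot)\qquad\text{whenever }r(c^\circ)=0.\tag{9}$$

The next lemma combines a martingale estimate of Freedman's type [15] with the usual duality between exponential moments and transport [16].

**Lemma 3.** *Let $p$ be a distribution on label sequences with $D=D_{\rm KL}(p\|q)<\infty$. If $f$ is 1-Lipschitz for $d$ and $0<\lambda\le\frac12$, then*

$$\mathbb E_pf-\mathbb E_qf\le2D/\lambda+8\lambda I.$$

*Proof.* Lift $p$ to alignments by $\mu(z)=p(B(z))\,q(z)/q(B(z))$, where $q(z)=\prod_\tau q_\tau(z_\tau)$. Then $D_{\rm KL}(\mu\|q)=D$. Put $F=f\circ B$ and

$$\varphi_\tau=\mathbb E_q[F(z)-F(z^{(\tau)})\mid z_1^\tau],\qquad J_\tau={\Pr}_q\big(B(z)\ne B(z^{(\tau)})\mid z_1^{\tau-1}\big).$$

By independence, the Doob martingale of $F$ has increments $\varphi_\tau-\mathbb E_q[\varphi_\tau\mid z_1^{\tau-1}]$. Lemma 1 gives $|\varphi_\tau|\le2$ and $\mathbb E_q[\varphi_\tau^2\mid z_1^{\tau-1}]\le4J_\tau$. Put $J=\sum_\tau J_\tau$. Using $e^y\le1+y+y^2$ for $|y|\le1$ at each frame, we get

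$$\mathbb E_q\exp\big(\lambda(F-\mathbb E_qF)-4\lambda^2J\big)\le1.$$

By Lemma 1, $J_\tau\in[0,1]$ depends only on $z_{\tau-1}$. The $J_\tau$ are therefore independent under $q$, and $\mathbb E_qe^J\le e^{(e-1)I}\le e^{2I}$.

Apply the inequality $\mathbb E_\mu Y\le D+\log\mathbb E_qe^Y$ to both exponents. This yields

$$\lambda(\mathbb E_pf-\mathbb E_qf)\le D+4\lambda^2\mathbb E_\mu J\le D+4\lambda^2(D+2I)\le2D+8\lambda^2I.\qquad∎$$

### C. Proof of the Bound

We may assume that the divergence is finite. Fix $X$, and write $p=pr(\cdot|X)$, $D=D_{\rm KL}(p\|q)$, $e_*=\mathbb E_p\,d(c_*,\cdot)$ and $\bar r=\mathbb E_p\,r$.

Draw a sequence $c'$ from $p$. Replace every label that equals one of its two predecessors by a distinct new label, of model probability zero. This takes at most $r(c')$ substitutions and leaves no repetitive trigram. By the triangle inequality through $c_*$, some outcome $c^\circ$ satisfies

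$$r(c^\circ)=0,\qquad\mathbb E_p\,d(c^\circ,\cdot)\le2e_*+\bar r.$$

Apply Lemma 3 with $f=-d(c^\circ,\cdot)$ and $\lambda=1/(16K_0)$. Together with (9), this gives $I\le K_0(2e_*+\bar r+32K_0D)+I/2$. Hence

$$I\le4K_0(e_*+\bar r)+64K_0^2D.$$

Next take $f=\frac12[d(c_q,\cdot)-d(c_*,\cdot)]$. The definition of $c_q$ gives $\mathbb E_qf\le0$. For every $\lambda\in(0,\frac12]$, Lemma 3 yields

$$\mathbb E_p\,d(c_q,\cdot)-e_*\le\frac{4D}\lambda+16\lambda I\le K_1\Big(\frac D\lambda+\lambda(e_*+\bar r)\Big)$$

with an absolute constant $K_1\ge1$. Average over $X$ and divide by $\bar N$:

$$\Delta_q\le K_1\Big(\frac{D_{\rm KL}(pr\|q)}{\lambda\bar N}+\lambda(t+\rho)\Big).$$

The choice $\lambda=\Delta_q/\big(2K_1(\Delta_q+t+\rho)\big)$ proves (7) with $K=4K_1^2$. ∎

## V. Tightness of the Bounds

In the first two examples, the remaining probability goes to an observation with a deterministic, repetition-free reference of length $N$ that is modeled exactly.

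### A. Dependence on the Length and the Bayes Error

We take a product of the extremal distributions of [4]. Let $\Delta,t>0$ with $\Delta+2t\le1$, and let $a_1,b_1,\dots,a_N,b_N$ be distinct labels. For one observation of probability $\Delta+2t$, the labels $c_n\in\{a_n,b_n\}$ are independent and the model has $N$ frames, with

$$pr_n(a_n)=\frac{\Delta+t}{\Delta+2t},\qquad q_n(a_n)=\tfrac12-\eta,\qquad q_n(b_n)=\tfrac12+\eta.$$

For any hypothesis $v$, the distance $d(c,v)$ is at least $\max(N,|v|)$ minus the number of distinct labels shared by $c$ and $v$. Under either distribution, the mean of this lower bound is smallest exactly when $v$ consists of the $N$ likelier labels. Only their natural order attains the bound. Hence $c_*=a_1^N$ and $c_q=b_1^N$.

It follows that $E_*=t$, $\Delta_q=\Delta$ and $\rho=0$. As $\eta\to0^+$,

$$D_{\rm KL}(pr\|q)/N\to h_t(\Delta)\le\frac{\Delta^2}{\Delta+2t}.$$

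So even for CTC, (1) cannot be improved by more than the factor $N$.

### B. Dependence on Label Repetitions

Take $2m+1$ frames, with $m\ge1$. The first surely emits $a$, and the others are uniform on $\{a,b\}$. The output is the alternating sequence $abab\cdots$ of length $1+\mathrm{Bin}(2m,\frac12)$. Since $d$ is at least the length difference, with equality between such sequences, $c_q$ is the alternating sequence of the median length $m+1$.

Let the reference be the alternating sequence of length $N=m+1+k$, where $0\le k\le m$. The standard lower bound on a binomial probability gives

$$-\log q(c)\le2m\,g(k/m)+\log(2m+1)\le6k^2/N+\log(2N).$$

Give this observation probability $s$. Then $E_*=0$, $\rho\le s$, $\Delta_q=sk/N$, and

$$D_{\rm KL}(pr\|q)/N\le6\Delta_q^2/s+\log(2N)/N.$$

Now prescribe a mismatch $\Delta$ and upper limits $t$ and $\rho\le 1$, with $\Delta+2t\le1$. Use this example when $\rho>\max(2\Delta,t)$, and the previous one otherwise. As $N\to\infty$, they attain (7) up to an absolute factor.

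For $k=0$, the constant alignment $aa\cdots a$ is a best path. It makes $N-1$ errors at a loss of at most $\log(2N)$, while $r(c)=N-2$. Thus the coefficient $\log2$ of $r(c)$ in (2) cannot be lowered below $\frac12\log\frac43$.

### C. Models with Label Context

Let the reference surely be $a_1^N$. A model that conditions on the previous label can give probability $\frac12-\eta$ to $a_1^N$ and $\frac12+\eta$ to $b_1^N$. Both greedy decoding and $c_q$ return $b_1^N$. The error rate is 1 and $E_*=\rho=0$, while the loss and the divergence of the whole utterance tend to $\log2$ as $\eta\to0^+$. Neither theorem therefore extends to general transducer or attention-based models.

## VI. Conclusion

For CTC, the sequence bounds of [5] have counterparts that hold per label and for the Levenshtein distance. On references without repetitive trigrams, the exact slope between the loss and the best path errors is $\frac12\log\frac43$. Under a constraint on the Bayes error, the least divergence per label for a mismatch $\Delta$ has order $\Delta^2/(\Delta+t+\rho)$. The gain of a factor $N$ is the largest possible, and it is lost once the model has label context. The best coefficient of $r(c)$ in (2) and the best constant in (7) remain open.
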